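\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1.04in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathcal C}
\newcommand{\Pcode}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\Dtwo}{D^{L_2}}
\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\av}[1]{\bigl\langle #1\bigr\rangle}

\title{A Short Proof Of Tiling Stability For Perfect Codes\\ In Hamming Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A code with the cardinality of a perfect code may fail to tile Hamming space,
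and its tiling defect measures this failure.  Grishin and Zabokritskiy proved
that, at the parameters of a perfect code other than a single word or the whole
space, the excess quadratic ball discrepancy is at least an explicit positive
multiple of this defect.  We give a short proof of their theorem, including its
coefficients.  For alphabets of size at least four, one interpolation argument
covers all packing radii.  Its positivity step follows from the Krawtchouk
three-term recurrence.  The classification of perfect codes is therefore needed
only for binary and ternary alphabets.  At the ternary Hamming parameters, an
elementary integral estimate replaces a large telescoping certificate.  The
proof also gives slightly larger coefficients at both Golay parameter sets.
\end{abstract}

\section{Introduction}

A perfect code has exactly one word in every ball whose radius is its packing
radius.  Quadratic discrepancy tests uniformity at all radii together, and
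perfect codes are optimal for this test as well.  This was shown by Barg
\cite{Barg} for binary codes and by Zabokritskiy \cite{Zab} for all alphabets.
Grishin and Zabokritskiy \cite{GZ} then proved a stability theorem: a code whose
discrepancy is nearly that of a perfect code of the same size nearly tiles the
space.  Our purpose is to simplify the proof of that theorem.

The natural method is Delsarte's linear programming \cite{Delsarte}, in the form
used for energy minimization \cite{AB,CZ,BDHSS}.  One bounds a potential from
below by an interpolating polynomial and shows that the polynomial has a
nonnegative expansion in a suitable family.  The second step is usually the
delicate one.  Cohn and Kumar \cite{CK} on spheres, and Cohn and Zhao \cite{CZ}
in Hamming spaces, approach it through partial products over the interpolation
nodes.

Let $\C$ be a code with $N$ words of length $n$ over an alphabet of size $q$.
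Denote by $B(x,t)$ the ball of radius $t$ about $x$, by $V_t$ its size, and put
$m_{t,\C}(x)\triangleq|\C\cap B(x,t)|$.  The discrepancy and, when $NV_e=q^n$,
the tiling defect are
\[
 \Dtwo(\C)\triangleq\sum_{t=0}^n\sum_x
 \left(\frac{m_{t,\C}(x)}N-\frac{V_t}{q^n}\right)^2,
 \qquad
 \Phi_e(\C)\triangleq\sum_x\bigl(m_{e,\C}(x)-1\bigr)^2.
\]
A perfect code is \emph{nontrivial} if it has at least two words and packing
radius $e\geq1$.  For such a code $\Pcode$ and every $\C$ with $|\C|=|\Pcode|=N$,
Theorem~2.3 of \cite{GZ} states that
\begin{equation}
\label{eq:main}
 \Dtwo(\C)-\Dtwo(\Pcode)\geq\sigma_{n,q,e}\frac{\Phi_e(\C)}{N^2},
\end{equation}
with a list of explicit coefficients $\sigma_{n,q,e}>0$.

\paragraph{Results and their scope}
We prove \eqref{eq:main} with coefficients at least as large as those in that
list.  The proof is shortened in three places.
\begin{enumerate}
\item For $q\geq4$, we interpolate at the roots of the Lloyd polynomial and their
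successors.  The three-term recurrence shows that the interpolant lies in the
required cone, and its coefficients are never computed.  This replaces the
formal distance distribution, the ball-intersection counts, the regrouping of
binomial moments, and the arithmetic bound on $n$ in the two-error proof of
\cite{GZ}.  Since $e$ is arbitrary, the nonexistence theorems for $e\geq3$ over
non-prime-power alphabets are not needed.
\item For $q=3$ and $e=1$, the proofs in \cite{Zab,GZ} depend on a slope
inequality obtained from a telescoping certificate \cite[Appendix~B]{GZ}.  We
obtain it by subtracting an exact derivative from an integrand.
\item The repetition codes follow from a symmetry of coefficients.  The ternary
and binary Golay cases use seven and four values of the spectral weight,
respectively, and no moment calculations.
\end{enumerate}
The parameter-dependent two-sided bounds of \cite[Theorem~4.2]{GZ} are separate
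from the main theorem, and we do not treat them.

Several ingredients come from earlier work, and we include their proofs.  The
spectral formula and the integral for its weight are from \cite{Barg} and
\cite[Theorems~3.4 and~3.5]{Zab}.  The reduction of the one-error case to a
curvature bound and a slope bound, and the proof of the curvature bound, follow
\cite[Section~4]{GZ}.  Interpolation at pairs of consecutive integers is the
method of \cite[Lemma~19 and Proposition~21]{CZ}.  Our cone argument is a
two-index version of the positivity of the exponential of a Jacobi matrix,
familiar from birth-and-death processes \cite{KM}.

\paragraph{Organization}
Section~\ref{sec:main} states the theorem and the classical results it uses.
Section~\ref{sec:spectral} reduces it to an inequality for one linear
functional.  Section~\ref{sec:large} settles $q\geq4$,
Section~\ref{sec:one} settles $e=1$, and Section~\ref{sec:remaining} finishes the
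proof.  Section~\ref{sec:consequences} gives the smoothing bounds and, for
$q\geq4$ or $e=1$, a version under arithmetic conditions alone.

\section{The coefficients and the main result}
\label{sec:main}

Identify the alphabet with an abelian group $G$ of order $q\geq2$.  For
$0\leq\theta\leq\pi$, put
\[
 y\triangleq|1-\exp(\mathrm i\theta)|^2=2-2\cos\theta,\qquad
 v\triangleq|1+(q-1)\exp(\mathrm i\theta)|^2=q^2-(q-1)y,
\]
and write $\av F\triangleq\frac1\pi\int_0^\pi F\,d\theta$.  Thus $0\leq y\leq4$
and $v-y=q(q-y)$.  Euler's beta integral gives
\begin{equation}
\label{eq:beta}
 \av{(4-y)^iy^j}=\frac{(2i)!\,(2j)!}{i!\,j!\,(i+j)!}\qquad(i,j\geq0).
\end{equation}
For $n\geq2e+1$, define the positive rational number
\[
 \vartheta_{n,q,e}\triangleq\binom{2e}e^{-1}\av{(q-y)^{2e}y^{n-2e-1}}.
\]

\begin{theorem}[Tiling stability]
\label{thm:main}
Let $\Pcode\subseteq G^n$ be a nontrivial perfect code with packing radius $e$
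and $N$ words.  At least one of the following cases applies, and in each case
\eqref{eq:main} holds for all $N$-word codes $\C\subseteq G^n$ with the stated
coefficient:
\begin{enumerate}
\item $\sigma_{n,q,e}=\vartheta_{n,q,e}$ if $q\geq4$;
\item $\sigma_{n,q,e}=1$ if $e=1$, or if $q=2$ and $n=2e+1$;
\item $\sigma_{n,q,e}=92/3$ if $(n,q,e)=(11,3,2)$;
\item $\sigma_{n,q,e}=4442/25$ if $(n,q,e)=(23,2,3)$.
\end{enumerate}
The $N$-word codes with $\Dtwo(\C)=\Dtwo(\Pcode)$ are exactly the perfect codes
with packing radius $e$.
\end{theorem}

This contains \cite[Theorem~2.3]{GZ}.  There the one-error and repetition
coefficients are one, and the Golay coefficients are $274/9<92/3$ and
$4136/25<4442/25$.  For $e=2$ and $q\geq4$, writing $q-y=(q-4)+(4-y)$ and using
\eqref{eq:beta} gives
\[
 \vartheta_{n,q,2}=\frac16\binom{2n-10}{n-5}
 \sum_{i=0}^4\binom4i\frac{(2i)!}{i!}\,\frac{(n-5)!}{(n-5+i)!}\,(q-4)^{4-i},
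\]
which is the coefficient $\vartheta_{n,q}$ of \cite[Theorem~5.1]{GZ}.  The
consequences included in their theorem appear in Corollary~\ref{cor:smoothing}.

Define the Krawtchouk polynomials $K_t$ and the Lloyd polynomials
$L_t=K_0+\dots+K_t$ by the power series
\begin{equation}
\label{eq:gf}
\begin{aligned}
 \sum_{t\geq0}K_t(w)z^t&=(1+(q-1)z)^{n-w}(1-z)^w,\\
 \sum_{t\geq0}L_t(w)z^t&=(1+(q-1)z)^{n-w}(1-z)^{w-1}.
\end{aligned}
\end{equation}
We use two classical theorems about a nontrivial perfect code with packing
radius $e$.  Both are also used in \cite{GZ}.
\begin{itemize}
\item \emph{Lloyd's theorem} \cite{Lenstra,Delsarte}.  For every $q$, the
polynomial $L_e$ has $e$ distinct roots in $\{1,\dots,n\}$.  We call them the
Lloyd roots.
\item \emph{Binary and ternary classification} \cite{Tiet,ZL}.  If $q\in\{2,3\}$
and $e\geq2$, then $(n,q,e)$ is $(2e+1,2,e)$, $(11,3,2)$, or $(23,2,3)$.
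\end{itemize}

\section{Spectral preliminaries}
\label{sec:spectral}

Fix $\Pcode$ and $\C$ as in Theorem~\ref{thm:main}.  Then $NV_e=q^n$, and distinct
words of $\Pcode$ are at distance greater than $2e$, so $n\geq2e+1$.

The polynomial $L_t$ is the Krawtchouk polynomial of length $n-1$ in the variable
$w-1$.  It therefore has the following standard properties
\cite[Chapter~5, Section~7]{MS}.  Its leading term is $(-qw)^t/t!$.  The
polynomials $L_0,\dots,L_{n-1}$ are orthogonal on $\{1,\dots,n\}$ for the weights
$\binom{n-1}{w-1}(q-1)^{w-1}$.  With $L_{-1}\triangleq0$, they satisfy the
polynomial identity
\begin{equation}
\label{eq:recurrence}
 q(n-w)L_t=(t+1)L_{t+1}+\bigl(n-1+(q-2)t\bigr)L_t+(q-1)(n-t)L_{t-1}.
\end{equation}

For a character $\xi$ of $G^n$, put
$\wh f(\xi)\triangleq\sum_xf(x)\overline{\xi(x)}$, and let $\wt(\xi)$ be the number
of coordinates on which $\xi$ is nontrivial.  If $\wt(\xi)=w$, summing one
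coordinate at a time shows that $\sum_x\overline{\xi(x)}z^{d(0,x)}$ is the first
series in \eqref{eq:gf}, where $d$ is Hamming distance.  Hence the indicators of
the sphere and the ball of radius $t$ about $0$ have transforms $K_t(w)$ and
$L_t(w)$.

For $g:\{1,\dots,n\}\to\mathbb R$, define
\begin{equation}
\label{eq:Lambda}
 \Lambda(g)\triangleq\frac1{q^nN^2}\sum_{\wt(\xi)\geq1}
 \Bigl(|\wh{\one_\C}(\xi)|^2-|\wh{\one_\Pcode}(\xi)|^2\Bigr)g(\wt(\xi)),
\end{equation}
and let $W\triangleq\sum_{t=0}^nL_t^2$ be the spectral weight.  The next lemma
rewrites \eqref{eq:main} as $\Lambda(W)\geq\sigma_{n,q,e}\Lambda(L_e^2)$ and gives
two classes of functions on which $\Lambda$ is nonnegative.

\begin{lemma}[The comparison functional]
\label{lem:functional}
The linear functional $\Lambda$ has the following properties.
\begin{enumerate}
\item[(a)] $\Lambda(W)=\Dtwo(\C)-\Dtwo(\Pcode)$ and
$\Lambda(L_e^2)=\Phi_e(\C)/N^2$.
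\item[(b)] If $g\geq0$ on $\{1,\dots,n\}$ and $g$ vanishes at the Lloyd roots,
then $\Lambda(g)\geq0$.
\item[(c)] $\Lambda(1)=0$, and $\Lambda(K_iK_j)\geq0$ and $\Lambda(L_iL_j)\geq0$
for $0\leq i,j\leq e$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $m_{t,\C}=\one_\C*\one_{B(0,t)}$ has mean $NV_t/q^n$.  By Parseval's
identity, the radius-$t$ summand of $\Dtwo(\C)$ equals
\[
 \frac1{q^nN^2}\sum_{\wt(\xi)\geq1}|\wh{\one_\C}(\xi)|^2L_t(\wt(\xi))^2,
\]
and likewise for $\Pcode$.  At $t=e$, this summand is $\Phi_e(\C)/N^2$ for $\C$ and
zero for $\Pcode$.  This proves (a).  It also shows that $\wh{\one_\Pcode}$
vanishes at every nontrivial character whose weight is not a Lloyd root, which
gives (b).

For (c), let $f\geq0$ be the convolution of the indicators of the spheres of radii
$i$ and $j$.  Its transform is $K_iK_j$, and it is supported in $B(0,2e)$.  Since
$|\C|=|\Pcode|$, we may include the trivial character in \eqref{eq:Lambda}.
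Fourier inversion and the minimum distance of $\Pcode$ then give
\begin{equation}
\label{eq:pairs}
 N^2\Lambda(K_iK_j)=\sum_{x,x'\in\C}f(x-x')-\sum_{x,x'\in\Pcode}f(x-x')
 =\sum_{\substack{x,x'\in\C\\x\neq x'}}f(x-x').
\end{equation}
This is nonnegative, and it is zero for $i=j=0$.  Each $L_iL_j$ is a sum of such
products.
\end{proof}

Write $\Delta g(w)\triangleq g(w+1)-g(w)$.

\begin{lemma}[Differences of the spectral weight]
\label{lem:W}
For $j\geq0$ and $1\leq w\leq n-j$,
\begin{equation}
\label{eq:W}
 \Delta^jW(w)=q^j\av{(y-q)^jv^{n-w-j}y^{w-1}}.
\end{equation}
In particular, differences of even order are nonnegative.  Moreover,
$\Delta^2W\geq2q^2$.
\end{lemma}

\begin{proof}
The second series in \eqref{eq:gf} is a polynomial of degree $n-1$ in $z$, and
Parseval's identity on the unit circle gives the case $j=0$.  Each difference
multiplies the integrand by $y/v-1=q(y-q)/v$.  By Parseval's identity again,
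$\Delta^2W(w)/q^2$ is the sum of the squared coefficients of
\[
 \bigl(1+(q-2)z+z^2\bigr)(1+(q-1)z)^{n-w-2}(1-z)^{w-1}.
\]
The constant and leading coefficients are nonzero integers, so this sum is at
least two.
\end{proof}

\begin{lemma}[Zeros in consecutive pairs]
\label{lem:pairs}
Suppose that $g:\{1,\dots,n\}\to\mathbb R$ satisfies $\Delta^{2e}g\geq0$ and
vanishes on a union $S$ of $e$ disjoint pairs of consecutive integers.  Then
$g\geq0$.
\end{lemma}

\begin{proof}
We claim that the divided difference $g[A]$ is nonnegative for each set
$A\subseteq\{1,\dots,n\}$ of size $2e+1$.  Let $a=\min A$ and $b=\max A$, and use
induction on $b-a$.  If $A$ is an interval, then $g[A]=\Delta^{2e}g(a)/(2e)!$.
Otherwise choose an integer $c\notin A$ between $a$ and $b$, and put
$A'=A\cup\{c\}$.  The recursion for divided differences gives
\[
 (b-a)\,g[A]=(c-a)\,g[A'\setminus\{b\}]+(b-c)\,g[A'\setminus\{a\}]\geq0.
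\]
For $w\notin S$, Newton's formula reads $g(w)=g[S\cup\{w\}]\prod_{x\in S}(w-x)$.
Each pair contributes a product of two consecutive integers, which is
nonnegative.
\end{proof}

\section{Large-alphabet stability}
\label{sec:large}

Assume that $q\geq4$, so that $v\geq y$ for every $\theta$.

\begin{theorem}[All radii over large alphabets]
\label{thm:large}
If $q\geq4$, then $\Lambda(W)\geq\vartheta_{n,q,e}\Lambda(L_e^2)$.
\end{theorem}

The minorant of $W$ will be built from the polynomials
\[
 M_{ij}(w)\triangleq L_i(w)L_j(w-1)\qquad(0\leq i,j\leq e).
\]
Replacing $w$ by $w-1$ multiplies the series \eqref{eq:gf} by $1+qz/(1-z)$.  Hence
$L_j(w-1)=L_j(w)+q\sum_{t<j}L_t(w)$, and Lemma~\ref{lem:functional}(c) gives
\begin{equation}
\label{eq:M}
 \Lambda(M_{ij})\geq\Lambda(L_iL_j)\geq0.
\end{equation}
Let $S$ be the zero set of $M_{ee}$, which consists of the Lloyd roots and their
successors.

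\begin{lemma}[A positive interpolant]
\label{lem:cone}
The set $S$ is a union of $e$ disjoint pairs of consecutive integers in
$\{1,\dots,n\}$.  If $q\geq4$, then $W$ agrees on $S$ with a nonnegative linear
combination $h$ of the $M_{ij}$ with $(i,j)\neq(e,e)$.
\end{lemma}

\begin{proof}
By \eqref{eq:gf}, $L_e(n)=(-1)^e\binom{n-1}e\neq0$, so $S\subseteq\{1,\dots,n\}$.
Suppose that two Lloyd roots were consecutive, say $L_e(w)=(w-x)(w-x-1)p(w)$.
Then $L_ep$ would be nonnegative at all integers and positive at $n$.  This
contradicts the orthogonality of $L_e$ to $p$, so the pairs are disjoint.

Let $\mathcal K\subseteq\mathbb R^S$ be the cone generated by the restrictions of
the $M_{ij}$ with $(i,j)\neq(e,e)$.  It is finitely generated, hence closed.  It
contains $M_{00}=1$, and it contains $M_{ee}$, which is zero on $S$.

Multiplication by $n+1-w$ maps $\mathcal K$ into itself.  Indeed, every generator
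has $i<e$ or $j<e$.  If $i<e$, write $n+1-w=1+(n-w)$ and apply
\eqref{eq:recurrence} to $L_i(w)$.  If $j<e$, apply \eqref{eq:recurrence} at $w-1$
to $L_j(w-1)$.  In both cases the coefficients are nonnegative and no index
exceeds $e$.

Thus $\mathcal K$ contains every power of $n+1-w$.  For $0<\theta\leq\pi$ we have
$\log(v/y)\geq0$, so $\mathcal K$ also contains the function
\[
 w\longmapsto v^{n-w}y^{w-1}
 =\frac{y^n}v\sum_{\ell\geq0}\frac{(\log(v/y))^\ell}{\ell!}\,(n+1-w)^\ell.
\]
Averaging over $\theta$ gives $W|_S\in\mathcal K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
The function $g\triangleq W-h-\vartheta_{n,q,e}M_{ee}$ vanishes on $S$.  We have
$\deg h<2e$ and $\Delta^{2e}M_{ee}=q^{2e}\binom{2e}e$.  By \eqref{eq:W} and
$v\geq y$,
\[
 \Delta^{2e}g(w)=q^{2e}\av{(q-y)^{2e}y^{w-1}\bigl(v^{n-w-2e}-y^{n-w-2e}\bigr)}
 \geq0\qquad(1\leq w\leq n-2e).
\]
So $g\geq0$ by Lemma~\ref{lem:pairs}, and $\Lambda(g)\geq0$ by
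Lemma~\ref{lem:functional}(b).  With \eqref{eq:M}, this yields
\[
 \Lambda(W)\geq\Lambda(h)+\vartheta_{n,q,e}\Lambda(M_{ee})
 \geq\vartheta_{n,q,e}\Lambda(L_e^2).\qedhere
\]
\end{proof}

\section{One-error stability}
\label{sec:one}

\begin{theorem}[Coefficient one]
\label{thm:one}
If $e=1$, then $\Lambda(W)\geq\Lambda(L_1^2)$ for every $q\geq2$.
\end{theorem}

Only the ternary alphabet needs an additional estimate.

\begin{lemma}[The ternary slope]
\label{lem:ternary}
If $q=3$ and $n=3r+1$ with $r\geq1$, then $W(2r)-W(2r+1)>9$.
\end{lemma}

\begin{proof}
Here $v=9-2y$.  Put $T\triangleq vy^2$ and
\[
 p\triangleq vy(3-y)=4+6\cos\theta-6\cos2\theta-4\cos3\theta.
\]
By \eqref{eq:W}, $W(2r)-W(2r+1)=3\av{T^{r-1}p}$.  This equals $12$ for $r=1$, so
assume that $r\geq2$.

The derivative of $T$ in $\theta$ is $T'=12y(3-y)\sin\theta$.  We subtract from
$p$ the multiple of $T'$ that removes its sign change at $y=3$.  Since
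$v^2-12\sin^2\theta=(3-y)(27-7y)$,
\[
 \varphi\triangleq p-\frac{T'}{2\sqrt3}
 =y(3-y)\bigl(v-2\sqrt3\sin\theta\bigr)
 =\frac{y(3-y)^2(27-7y)}{v+2\sqrt3\sin\theta}.
\]
Thus $\varphi\geq0$ for $y\leq27/7$, and $\varphi\leq0$ for $y\geq27/7$.

As a function of $y$, $T$ increases on $[0,3]$ and decreases on $[3,4]$.  Its
values at $y=2$, $27/7$, and $4$ are $20$, $T_0\triangleq6561/343<20$, and $16$.
Hence $(T^{r-1}-T_0^{r-1})\varphi\geq0$ for $2\leq y\leq4$, that is, for
$\pi/2\leq\theta\leq\pi$.  Discarding the nonnegative integral over $[0,\pi/2]$,
we get
\[
 \int_0^\pi T^{r-1}\varphi\,d\theta
 \geq T_0^{r-1}\int_{\pi/2}^\pi\varphi\,d\theta
 =T_0^{r-1}\Bigl(2\pi-\frac{22}3+\frac2{\sqrt3}\Bigr)>0;
\]
the last factor is $0.104\ldots$.  Therefore
\[
 3\av{T^{r-1}p}\geq\frac{\sqrt3}{2\pi}\int_0^\pi T^{r-1}T'\,d\theta
 =\frac{\sqrt3}{2\pi}\cdot\frac{16^r}r\geq\frac{64\sqrt3}\pi>9.\qedhere
\]
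\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
For $q\geq4$, apply Theorem~\ref{thm:large}, since
$\vartheta_{n,q,1}=\Delta^2W(n-2)/(2q^2)\geq1$ by Lemma~\ref{lem:W}.

Let $q\in\{2,3\}$.  We have $L_1(w)=q(k-w)$, where the Lloyd root
$k=(1+n(q-1))/q$ is an integer.  Hence $n=qr+1$ and $k=(q-1)r+1$ for some
$r\geq1$.  The function $g\triangleq W-L_1^2$ is convex by Lemma~\ref{lem:W}.  So
for $1\leq w\leq n$,
\[
 g(w)\geq g(k)+\frac aqL_1(w),\qquad
 a\triangleq g(k-1)-g(k)=W(k-1)-W(k)-q^2,
\]
with equality at $w=k$.  By Lemma~\ref{lem:functional}(b) and (c), it suffices to
show that $a\geq0$.  For $q=3$, this is Lemma~\ref{lem:ternary}.  For $q=2$, the
substitution $\theta\mapsto\pi-\theta$ exchanges $v$ and $y$, so
$W(n+1-w)=W(w)$.  Thus $g(k-1)=g(k+1)$, and convexity gives $a\geq0$.
\end{proof}

\section{Repetition and Golay parameters}
\label{sec:remaining}

\begin{proposition}[Repetition parameters]
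\label{prop:repetition}
If $q=2$ and $n=2e+1$, then $\Lambda(W)\geq\Lambda(L_e^2)$.
\end{proposition}

\begin{proof}
The polynomial $(1+z)^{n-w}(1-z)^{w-1}$ has degree $2e$, and reversing its
coefficients multiplies it by $\pm1$.  Hence $W=L_e^2+2\sum_{t<e}L_t^2$ on
$\{1,\dots,n\}$, and Lemma~\ref{lem:functional}(c) applies.
\end{proof}

\begin{proposition}[Ternary Golay parameters]
\label{prop:golay3}
If $(n,q,e)=(11,3,2)$, then $\Lambda(W)\geq\frac{92}3\Lambda(L_2^2)$.
\end{proposition}

\begin{proof}
Here $L_1=23-3w$, $L_2=\frac92(w-6)(w-9)$, and $K_2=L_2-L_1$.  Expanding
$W(w)=\av{(9-2y)^{11-w}y^{w-1}}$ and using $\av{y^j}=\binom{2j}j$ gives
\[
\begin{array}{c|ccccccc}
 w&5&6&7&8&9&10&11\\ \hline
 W(w)&71878&30436&19756&20020&31174&68068&184756\\
 \Delta^4W(w)&19764&14904&39204&&&&
\end{array}
\]
The sequence $\Delta^4W$ is convex by Lemma~\ref{lem:W}, so its minimum is $14904$.
The quartic
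\[
 h\triangleq30846+82K_2+\frac{4220}3L_2+\frac23L_1L_2+\frac{92}3L_2^2
\]
agrees with $W$ at $6,7,8,9$ and has $\Delta^4h=14904$.  By
Lemma~\ref{lem:pairs}, $W\geq h$.  Lemma~\ref{lem:functional}(b) and (c) now give
$\Lambda(W)\geq\Lambda(h)\geq\frac{92}3\Lambda(L_2^2)$.
\end{proof}

\begin{proposition}[Binary Golay parameters]
\label{prop:golay2}
If $(n,q,e)=(23,2,3)$, then $\Lambda(W)\geq\frac{4442}{25}\Lambda(L_3^2)$.
\end{proposition}

\begin{proof}
Put $s\triangleq(w-12)^2$.  Then $L_1=24-2w$, $L_2=2s-11$, and
$L_3=\frac23(s-16)L_1$, so the Lloyd roots have $s\in\{0,16\}$.  The symmetry
between $v$ and $y$ gives
\[
 W(w)=\av{(vy)^{11}\cosh\bigl((w-12)\log(y/v)\bigr)}\qquad(1\leq w\leq23).
\]
By monotone convergence, $W$ is a power series in $s\in[0,121]$ with nonnegative
coefficients.  All its divided differences in $s$ are therefore nonnegative.  In
particular, its interpolant at $s=0,1,16,25$ is
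\[
 h=a_0+a_1s+a_2s(s-1)+a_3s(s-1)(s-16),\qquad a_i\geq0,
\]
and at each $w$ the error $W-h$ is a nonnegative multiple of $s(s-1)(s-16)(s-25)$.
This product is nonnegative because $s$ is the square of an integer.  Hence
$\Lambda(W)\geq\Lambda(h)$ by Lemma~\ref{lem:functional}(b).  Next,
\begin{gather*}
 s=\tfrac12(L_2+11),\qquad s(s-1)=\tfrac14(L_2+11)(L_2+9),\\
 s(s-1)(s-16)=\tfrac9{16}L_3^2+\tfrac{45}8L_1L_3,
\end{gather*}
so $\Lambda(h)\geq\frac9{16}a_3\Lambda(L_3^2)$ by Lemma~\ref{lem:functional}(c).
Evaluating $W(12)$, $W(13)$, $W(16)$, and $W(17)$ by \eqref{eq:beta} gives
\[
 a_3=-\frac{705432}{400}+\frac{772616}{360}-\frac{3121560}{2160}
 +\frac{7443720}{5400}=\frac{71072}{225},
\]
and $\frac9{16}a_3=\frac{4442}{25}$.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The four cases are exhaustive by the binary and ternary classification.  In view
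of Lemma~\ref{lem:functional}(a), their inequalities are
Theorems~\ref{thm:large} and~\ref{thm:one} and
Propositions~\ref{prop:repetition}--\ref{prop:golay2}.  If
$\Dtwo(\C)=\Dtwo(\Pcode)$, then \eqref{eq:main} forces $\Phi_e(\C)=0$, so $\C$ is
perfect.  If $\C$ is perfect, then \eqref{eq:main} also holds with the two codes
exchanged, so their discrepancies are equal.
\end{proof}

\section{Consequences}
\label{sec:consequences}

\subsection{Holes, overlaps, and smoothing}

The following deduction is that of \cite[Lemma~2.1 and Proposition~2.2]{GZ}; for
the underlying smoothing identities, see also \cite{PB}.  Let $H_e(\C)$ and
$Z_e(\C)$ count the points with $m_{e,\C}(x)=0$ and with $m_{e,\C}(x)\neq1$,
respectively.  Let $P_{e,\C}$ be the law of a uniform word of $\C$ plus an
independent uniform element of $B(0,e)$, and let $U$ be uniform on $G^n$.  We
write $\TV$, $\chi^2$, $D$, and $D_2$ for total variation distance, chi-square
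divergence, relative entropy, and R\'enyi divergence of order two.

\begin{corollary}[Bounds from the excess]
\label{cor:smoothing}
In the setting of Theorem~\ref{thm:main}, put
$\varepsilon\triangleq(\Dtwo(\C)-\Dtwo(\Pcode))/\sigma_{n,q,e}$.  Then
\begin{gather*}
 Z_e(\C)\leq2H_e(\C)\leq\Phi_e(\C)
 =\sum_{\substack{x,x'\in\C\\x\neq x'}}|B(x,e)\cap B(x',e)|\leq N^2\varepsilon,\\
 2\TV(P_{e,\C},U)\leq\chi^2(P_{e,\C}\|U)\leq N\varepsilon/V_e,\\
 D(P_{e,\C}\|U)\leq D_2(P_{e,\C}\|U)\leq\log(1+N\varepsilon/V_e).
\end{gather*}
If $\C$ is not perfect, then $\varepsilon\geq4/N^2$.
\end{corollary}

\begin{proof}
Write $m=m_{e,\C}$.  The integers $m-1$ are at least $-1$ and sum to zero.  Hence
$\sum|m-1|=2H_e(\C)$ and $\Phi_e(\C)=\sum m(m-1)$, and the last sum counts the
overlaps.  With \eqref{eq:main}, this gives the first line.  Since
$P_{e,\C}=m/q^n$, we have $\TV=H_e(\C)/q^n$ and $\chi^2=\Phi_e(\C)/q^n$.  Jensen's
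inequality gives $D\leq D_2=\log(1+\chi^2)$.

If $\C$ is not perfect, it has two words at a distance $\ell$ with
$1\leq\ell\leq2e$.  Their balls share both centers if $\ell=1$, and at least
$\binom\ell{\lfloor\ell/2\rfloor}\geq2$ intermediate words otherwise.  Counting the
pair in both orders gives $\Phi_e(\C)\geq4$.
\end{proof}

\subsection{Arithmetic conditions alone}

Theorems~4.1 and~5.1 of \cite{GZ} give stability inequalities for $e=1$, and for
$e=2$ with $q\geq4$, without assuming that a perfect code exists.  Our proof
recovers these inequalities.  As in \cite{BDHSS,Zab,GZ}, a quadrature rule takes
the place of the code.

Let $e\geq1$ and $n\geq2e+1$.  Suppose that $N=q^n/V_e$ is an integer and that
$L_e$ has distinct roots $w_1,\dots,w_e\in\{1,\dots,n\}$.  Put
$\E g\triangleq q^{-n}\sum_{w=0}^n\binom nw(q-1)^wg(w)$.  Lagrange interpolation
determines real numbers $b_0,\dots,b_e$ such that
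\begin{equation}
\label{eq:quadrature}
 V_e\,\E g=b_0g(0)+\sum_{\ell=1}^eb_\ell g(w_\ell)
\end{equation}
for all polynomials $g$ of degree at most $e$.  Set
$\delta\triangleq q^{-n}\sum_{\ell=1}^eb_\ell W(w_\ell)$.  In the two cases just
mentioned, this is the benchmark of \cite{GZ}.

\begin{corollary}[Stability without existence]
Under these assumptions, every $N$-word code satisfies
$\Dtwo(\C)-\delta\geq\sigma\Phi_e(\C)/N^2$, where one may take
$\sigma=\vartheta_{n,q,e}$ if $q\geq4$, and $\sigma=1$ if $e=1$.
\end{corollary}

\begin{proof}
By orthogonality and $w\binom nw=n\binom{n-1}{w-1}$, both sides of
\eqref{eq:quadrature} vanish for $g=wL_ep$ with $\deg p<e$.  So
\eqref{eq:quadrature} holds up to degree $2e$.  If $g(\wt(\xi))=\wh f(\xi)$, then
$\E g=f(0)$.  Taking $g=L_e$, for which $g(0)=V_e$, gives $b_0=1$.

In \eqref{eq:Lambda}, replace the subtracted contribution of $\Pcode$ by
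$q^{-n}\sum_{\ell\geq1}b_\ell g(w_\ell)$.  Parts (a) and (b) of
Lemma~\ref{lem:functional} remain true, with $\delta$ in place of
$\Dtwo(\Pcode)$.  For $g=K_iK_j$ and $f$ as in \eqref{eq:pairs}, the subtracted
term equals $f(0)/N-g(0)/q^n$.  Hence the outer terms of \eqref{eq:pairs} are
still equal, and (c) holds.  The proofs of Theorems~\ref{thm:large}
and~\ref{thm:one} use $\Pcode$ only through that lemma and the present
assumptions.
\end{proof}

\section{Conclusion}

For $q\geq4$, tiling stability follows from Lloyd's theorem, the inequality
$v\geq y$, and the signs in the three-term recurrence.  For $q=2,3$, the
inequality $v\geq y$ fails on part of the circle, and we relied on the list of
possible parameters.  It would be interesting to find an equally short argument
for these two alphabets that avoids the classification.

\end{document}
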